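# Sums of Squares of Fewnomials in Three Variables and the Limits of Exploiting Sparsity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f_N=\sum_{j=1}^t c_j\bar X^{a_j(N)}$, $N=1,2,\dots$, be polynomials with fixed integer coefficients, whose exponents are integer polynomials in $N$. We determine which sets have the form $\{N\mid f_N\text{ is a sum of squares}\}$. They are exactly the sets that reduce to semidefinite feasibility in time polynomial in $N$, and each of them is realized by nonnegative polynomials in three variables. By contrast, $\{N\mid f_N\ge0\}$ is always eventually periodic with period two.

It follows that recognizing sums of squares is EXPTIME-hard for three variables and a fixed number of terms, with exponents written in binary. It is also undecidable whether all members of a given sequence are sums of squares. With a fourth variable we obtain positive polynomials with unattained infimum $0$ for which it is equally hard to tell whether the sum of squares bound is $0$ or $-\infty$.

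**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization; I.1.2 [Symbolic and Algebraic Manipulation]: Algorithms

**General Terms:** Theory

**Keywords:** Sum of squares, fewnomials, sparsity, semidefinite programming, unattained infimum, moment matrix

## 1. INTRODUCTION

For $f\in\mathbb R[\bar X]=\mathbb R[X_1,\dots,X_n]$, the infimum $f^*$ on $\mathbb R^n$ is commonly replaced by the lower bound

$$f^{\rm sos}=\sup\{a\in\mathbb R\mid f-a\text{ is a sum of squares (SOS)}\}.\tag{1}$$

The Gram matrix method [4] turns (1) into a semidefinite program (SDP). Its size is governed by the number of variables and the degree, even when $f$ has very few terms.

Guo, Safey El Din and Zhi [7, Section 5] examine such programs for two sparse polynomials that do not attain their infimum, one being $(1-xy)^2+y^2$. The moments are unbounded there, and imposing a bound on the trace of the moment matrix gives slow convergence. They repair both examples by discarding monomials, and they close by asking for a general method. Monomials can be discarded using the Newton polytope [17], iterated elimination [10] or facial reduction [19]. This raises a basic question: *if a polynomial has few variables and few terms, must its SOS problem be simple?*

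Khovanskii's theory of fewnomials [9] suggests a positive answer. It bounds the geometric complexity of a real polynomial in terms of its numbers of variables and terms, regardless of degree. To test this expectation, we freeze everything except the exponents.

DEFINITION 1.1. *Let $N$ range over the positive integers. A* parameter *is an element of $\mathbb Z[N]$. A* family *is a sequence*
$$f_N=\sum_{j=1}^t c_j\bar X^{a_j(N)},$$
*where $t$ and the integers $c_j$ do not depend on $N$, and each $a_j$ is a vector of parameters. The* SOS set *of a family of polynomials is $\{N\mid f_N\text{ is SOS}\}$.*

DEFINITION 1.2. *A set $S$ of positive integers is* SDP-reducible *if one can compute from $N$, in time polynomial in $N$, integer linear equations in the entries of a symmetric matrix that have a real positive semidefinite solution exactly when $N\in S$.*

Every set decidable in time polynomial in $N$ is SDP-reducible. Note that this allows time exponential in the number of digits of $N$.

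For nonnegativity the expectation is correct: for large $N$, whether $f_N\ge0$ depends only on the parity of $N$ (Proposition 2.4). Our main result, Theorem 3.7, shows that it fails completely for sums of squares:

> *The SOS sets of families are exactly the SDP-reducible sets. Each of them is the SOS set of a family of nonnegative polynomials in three variables.*

The number of terms depends on the set, but not on $N$. For example, there is a family that is SOS exactly when $N$ is prime. For another family the SOS problem is EXPTIME-complete, so it has no polynomial-time algorithm, unconditionally. Nonnegativity of arbitrary sparse polynomials, on the other hand, can be decided in polynomial space by repeated squaring and [2].

The closest earlier results are the following.

- Plaisted [13] proved NP-hardness of several problems on sparse univariate polynomials. The number of terms grows in his reductions.
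- Reznick [18] characterized the sums of squares among simplicial forms derived from the arithmetic-geometric inequality by a lattice point condition, studied computationally in [8].
- O'Donnell [12] and Raghavendra and Weitz [15] showed that SOS proofs can need huge coefficients. Lauria and Nordström [11] showed that they can need many monomials. These results concern constraints in a growing number of variables.
- Gärtner, Magron and Vallentin [6] proved that *approximate* membership in the SOS cone is decidable in time polynomial in the *dense* size. Our results concern exact membership and sparse input.

Our proof uses three known ideas. Prescribing real zeros in order to constrain the squares goes back to Hilbert. Sums of squares on arrangements of linear spaces are related to matrix completion in [1]. Computations are simulated by linear inequalities in [5].

The additional ingredient deals with the fact that a fewnomial can only have a bounded number of surfaces in its zero set. We use two of them to force the *same* unknown vector of polynomials $g$ to appear both as $g(x^{K+1})$ and as $g(x^{-K})$. The inner product of these two copies lists every entry of the Gram matrix of $g$. A bounded number of sparse equations can then impose an arbitrary uniformly generated SDP on that matrix.

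Section 2 collects the tools and Section 3 proves the characterization. Section 4 gives examples and consequences. Section 5 returns to unattained infima, and Section 6 concludes.

## 2. PRELIMINARIES AND NOTATIONS

In proofs we allow families of Laurent polynomials and omit the index $N$. *Constant* and $O(1)$ mean independent of $N$. Sums and products of a constant number of families are families.

We write $\|u\|$ for the sum of the absolute values of the coefficients of $u$, and $u[p]$ for the coefficient of $x^p$ in $u\in\mathbb R[x^{\pm1}]$. Intervals of indices consist of integers. For vectors of real Laurent polynomials put $s\cdot s'=\sum s_is'_i$ and $|s|^2=s\cdot s$. Thus $f$ is a sum of $\rho$ squares if $f=|s|^2$ for a vector $s$ of length $\rho$.

We use three elementary facts.

- **(F1)** In each variable, the largest and smallest exponents of $|s|^2$ are twice those of $s$. In particular, a polynomial that is SOS as a Laurent polynomial is SOS as a polynomial.
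- **(F2)** A nonnegative univariate Laurent polynomial is SOS.
- **(F3)** Let $\varphi$ be a product of factors $y-\zeta$, where each $\zeta$ is a real Laurent polynomial not involving $y$. If $\varphi^2$ divides $|s|^2$, then $\varphi$ divides $s$.

For (F3), note that $s$ vanishes on $y=\zeta$, divide by $y-\zeta$, and repeat.

THEOREM 2.1. *([14]) If a system of integer linear equations of bit length $L$ in the entries of a symmetric matrix has a positive semidefinite solution, then it has one with entries of absolute value at most $2^{2^{\mathrm{poly}(L)}}$.*

LEMMA 2.2. *Let $S$ be SDP-reducible. There are a parameter $m\ge1$ and a set $\mathcal T$ of triples of positions in a matrix $Y=(Y_{ij})_{0\le i,j<m}$, computable in time polynomial in $N$, such that the system*
$$Y\succeq0,\qquad Y_{00}=1,\qquad Y_a+Y_b=Y_c\quad\text{for }(a,b,c)\in\mathcal T\tag{2}$$
*has a solution with entries in $[-1,1]$ if $N\in S$, and has no solution if $N\notin S$.*

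*Proof.* Let $Z\succeq0$, $\langle A_i,Z\rangle=b_i$ be the system computed from $N$. We use Khachiyan's repeated squaring (see [16]). Add unknowns $\xi_0,\dots,\xi_p$ with
$$\xi_0+\xi_0=1,\qquad\begin{pmatrix}1&\xi_i\\ \xi_i&\xi_{i+1}\end{pmatrix}\succeq0\quad(0\le i<p),\tag{3}$$
and replace the equations by $\langle A_i,Z\rangle=b_i\xi_p$. Since (3) forces $\xi_p>0$, feasibility is unchanged.

Using binary expansions of the coefficients, split the equations into single additions. Each auxiliary unknown is an integer combination of $\xi_p$ and the entries of $Z$, with coefficients of polynomial bit length. Equalities are expressed using an auxiliary unknown $o$ with $o+o=o$.

Along the diagonal of $Y$, place the entry $1$, the matrix $Z$, the blocks (3), and one $2\times2$ block for each auxiliary unknown, holding it off the diagonal. Pad $Y$ so that its order is a parameter.

In the feasible case take $\xi_i=2^{-2^i}$ and multiply the solution given by Theorem 2.1 by $\xi_p$. For a large enough parameter $p$, all unknowns lie in $[-1,1]$. Set the unconstrained diagonal entries to $1$ and the other unconstrained entries to $0$. $\square$

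THEOREM 2.3. *([20], with [9]) Every subset of $\mathbb R$ that is first-order definable in $(\mathbb R,+,\cdot,<,\exp)$ is a finite union of points and intervals.*

PROPOSITION 2.4. *For any family of polynomials and all large $N$, whether $f_N\ge0$ on $\mathbb R^n$ depends only on the parity of $N$.*

*Proof.* It suffices to test nonnegativity on the open orthants. Fix an orthant and the parity of $N$, and put $w_i=\log|X_i|$. Then $f_N=\sum\pm c_j\exp(a_j(N)\cdot w)$ with fixed signs. The set of real $N$ for which this expression is nonnegative for all $w$ is definable. By Theorem 2.3 it contains all large $N$ or none. $\square$

## 3. MAIN RESULTS

We pass from (2) to a constant number of sparse univariate equations, then to a constant number of prescribed inner products, and finally to one polynomial.

### Kernels

For a parameter $M\ge1$ put
$$K=4M+1,\qquad k_0(x,y)=1+(xy)^{2M}+(xy)^{4M},\qquad\sigma(x)=k_0(x,x),$$
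$$\theta_1=x^{K+1},\qquad\theta_2=x^{-K}.$$

A *kernel* is a polynomial $k(x,y)=g(x)\cdot g(y)$, where $g$ is a vector of real univariate polynomials with $|g|^2=\sigma$. Its coefficient matrix $(k_{ij})_{0\le i,j<K}$ is positive semidefinite, and its rank is at most the length of $g$. Kernels form a convex set containing $k_0$.

The difference $k-k_0$ is symmetric and vanishes on $x=y$, so it is divisible by $(x-y)^2$. Define
$$k^\flat=\frac{k-k_0}{(x-y)^2},\qquad\hat k=(k-k_0)(\theta_1,\theta_2).$$
The entry $(i,j)$ of $k-k_0$ appears in $\hat k$ at the exponent $i+K(i-j)$, and these exponents are distinct. In particular,
$$\hat k[i]=k_{ii}\ge0\qquad(M\le i<2M).\tag{4}$$

LEMMA 3.1. *Every kernel satisfies $\|k\|,\|k^\flat\|\le2^{O(M)}$. Every positive semidefinite matrix $(W_{ij})_{M\le i,j<2M}$ with $\sum|W_{ij}|\le1$ is the corresponding block of some kernel.*

*Proof.* A kernel has degree at most $4M$ in each variable and is bounded by $3$ on $[-1,1]^2$. Interpolation therefore bounds its norm by $2^{O(M)}$. Exact division by $x-y$ multiplies the norm by at most the degree.

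For the second claim let $q=\sum W_{ij}x^{i+j}$. Its exponents lie in $[2M,4M)$, so $|q(x)|\le\max(x^{2M},x^{4M})$ for real $x$. We have
$$\sigma=q+(1-q/2)^2+\left(x^{4M}+x^{8M}-q^2/4\right).$$
The first summand is SOS with Gram matrix $W$. By (F1) and (F2), the third is a sum of squares of multiples of $x^{2M}$. Neither these multiples nor $1-q/2$ have an exponent in $[M,2M)$. Collecting all the squared polynomials in one vector gives $g$. $\square$

### Sparse univariate equations

DEFINITION 3.2. *A* program *consists of a parameter $M$, a constant number of intervals $[\alpha_i,\beta_i]$, $1\le i\le r$, whose endpoints are parameters, and a constant number of equations*
$$q_0\hat k+q_1u_1+\dots+q_ru_r=c,\tag{5}$$
*where the $q_i$ and $c$ are families in $x$.*

*An* assignment *is a kernel $k$ together with Laurent polynomials $u_i$ whose exponents lie in $[\alpha_i,\beta_i]$. Its* residuals *are the left sides of (5) minus the right sides. It is a* solution *if they vanish. It is* small *if $\|k^\flat\|\le1$ and $\|u_i\|\le1$ for all $i$.*

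LEMMA 3.3. *For every system (2) computable in time polynomial in $N$, there is a program with the following properties.*

1. *Let $Y\succeq0$ have entries in $[-1,1]$ and $Y_{00}=1$. Then there is a small assignment whose residuals have total norm at most $\sum_{\mathcal T}|Y_a+Y_b-Y_c|$.*
2. *In every solution, a positive multiple of a principal submatrix of $(k_{ij})$ solves (2).*
3. *For every $N$ and every real $x_0\ne0$, some small assignment has all its residuals vanishing at $x_0$.*

*Proof.* Let $\eta$ be a scalar unknown, that is, one with interval $[0,0]$. Steps 1 to 4 produce equations that are homogeneous and linear in $k-k_0$ and the unknowns.

*Step 1: conditions on coefficients.* Consider a condition
$$\sum_i\lambda_iv_i[p+\delta_i]+\lambda\eta=0\qquad(\alpha\le p\le\beta).\tag{6}$$
Here each $v_i$ is an unknown or $\hat k$, the $\lambda_i,\lambda$ are integer constants, and $\delta_i,\alpha,\beta$ are parameters. It is expressed by the two equations
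$$(1-x)e=(x^\alpha-x^{\beta+1})\eta,\qquad\sum_i\lambda_ix^{-\delta_i}v_i+\lambda e=w_-+w_+.$$
The new unknowns $e,w_-,w_+$ have intervals $[\alpha,\beta]$, $[-E,\alpha-1]$ and $[\beta+1,E]$, for a large parameter $E$.

We also allow (6) with $\ge0$ in place of $=0$. It is imposed by equating its left side to $\hat k[p+\delta]$, where the *slack interval* $[\alpha+\delta,\beta+\delta]$ lies in $[M+4m^2,2M)$. By (4) this implies the inequality. Different inequalities receive disjoint slack intervals. The lengths of the inequalities below do not depend on $M$, so we can choose $M>4m^2$ large enough to hold them all.

*Step 2: reading a block of the kernel.* Put $B=M+2m^2$. Require $\hat k[B]=\eta$, and require $\hat k[i]=0$ for $i\in[M,M+4m^2)\setminus[B,B+m)$. The rows and columns of $k$ with the latter indices then vanish.

Let the unknown $b$ be the part of $\hat k$ with exponents in $[-(m-1)K,mK)$. It records exactly the entries with $|i-j|<m$. Introduce unknowns $Z$, with interval $[0,K-m)$, and $w$, with a sufficiently large interval, and impose
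$$b-Z=(x^{K-m}-1)w.$$
The entry $(i,j)$ now contributes to $Z$ at the exponent $i+m(i-j)$ modulo $K-m$.

Consider an exponent in $[M+m^2,M+3m^2)$. Since $-m^2<i+m(i-j)<K+m^2$, no reduction modulo $K-m$ occurs in contributions to it. Such contributions have $i,j\in[M,M+4m^2)$, so they vanish unless $i,j\in[B,B+m)$. The map
$$\pi(i,j)=m^2+i+m(i-j)$$
is injective from $[0,m)^2$ to $[0,2m^2)$. Hence, for $0\le p<2m^2$,
$$Z[M+m^2+p]=\begin{cases}k_{B+i,B+j}&\text{if }p=\pi(i,j),\\0&\text{if $p$ is not a value of }\pi.\end{cases}$$

Take the pairwise coprime numbers $P_1=2m^2$, $P_2=P_1+1$, $P_3=2P_1+1$, and put $P=P_1P_2P_3$. For $\nu=1,2,3$ introduce $Z_\nu$ with interval $[0,P)$, subject to
$$Z_\nu[p]=Z[M+m^2+p]\quad(0\le p<2m^2),$$
$$Z_\nu[p+P_\nu]=Z_\nu[p]\quad(0\le p<P-P_\nu).$$
By the Chinese remainder theorem, each triple of positions $(a,b,c)$ determines one $p\in[0,P)$ with residues $\pi(a),\pi(b),\pi(c)$. At that $p$, the $Z_\nu[p]$ are the three corresponding entries of the block. Let $\chi_p=1$ if $p$ comes from a triple in $\mathcal T$, and let $\chi_p=0$ otherwise.

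*Step 3: computing $\chi$.* Choose a deterministic one-tape machine and a parameter $T$ as follows. The machine starts on cell $1$, with ones in cells $1,\dots,N+1$. It halts in fewer than $T$ steps and never visits the blank cells $0$ and $T-1$. It ends with $\chi_p$ in cell $p+1$ and with its head outside these cells. After halting, its configuration repeats.

Concatenate the first $T$ configurations into a word $a_0\cdots a_{T^2-1}$. Its alphabet $\Gamma$ consists of tape symbols, optionally marked with a state. Because the margins are blank, a fixed function $\Phi$ satisfies
$$a_{p+T}=\Phi(a_{p-1},a_p,a_{p+1})\qquad(1\le p<T^2-T).$$

For each $\gamma\in\Gamma$ introduce $e_\gamma$ with interval $[0,T^2)$. Impose
$$e_\gamma[p]\ge0,\qquad\sum_\gamma e_\gamma[p]=\eta\qquad(0\le p<T^2),$$
$$e_{a_p}[p]=\eta\qquad(0\le p\le T),$$
and, for all $\gamma,\gamma',\gamma''\in\Gamma$ and $1\le p<T^2-T$,
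$$e_{\Phi(\gamma,\gamma',\gamma'')}[p+T]\ge e_\gamma[p-1]+e_{\gamma'}[p]+e_{\gamma''}[p+1]-2\eta.$$
The word $a_0\cdots a_T$ consists of four runs of equal letters, so these are a constant number of conditions. For $\eta>0$, induction on $p$ shows that they have exactly one solution: $e_\gamma[p]=\eta$ if $a_p=\gamma$, and $e_\gamma[p]=0$ otherwise.

*Step 4: the equations of (2).* For $0\le p<P$ impose
$$3\left(\eta-e_1[T^2-T+1+p]\right)\pm\left(Z_1[p]+Z_2[p]-Z_3[p]\right)\ge0,\tag{7}$$
where $e_1$ belongs to the unmarked symbol $1$. When $\eta>0$, the first term equals $3\eta(1-\chi_p)$.

*Step 5: normalization.* For a parameter $\Lambda\ge1$ chosen below, add the only inhomogeneous equation,
$$(2-x)v+x^\Lambda\eta+x^{-1}\zeta+x^{\Lambda+1}\zeta'=1.\tag{8}$$
Here $v$ has interval $[0,\Lambda)$ and $\zeta,\zeta'$ are scalar unknowns. Its unique solution is $\zeta=\zeta'=0$, $v[p]=2^{-p-1}$ and $\eta=2^{-\Lambda}$. In particular $\|v\|<1$.

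We now verify the three properties. In a solution $\eta>0$, and Steps 2 to 4 show that $\eta^{-1}(k_{B+i,B+j})$ solves (2). This is property 2.

For property 1, compute from $Y$ the intended left sides of all the inequalities, with $\eta=1$. They are nonnegative, except that each triple of $\mathcal T$ may give the value $-|Y_a+Y_b-Y_c|$ in one inequality (7). Form a matrix $W\succeq0$ indexed by $[M,2M)$ as follows. Its block on $[B,B+m)$ is $Y$. Its diagonal on the slack intervals holds the positive parts of the left sides. Its other entries are zero.

Choose a parameter $R\ge\sum|W_{ij}|$, valid for all $Y$, and apply Lemma 3.1 to $W/R$. This gives values for $k$ and for all unknowns of Steps 1 to 4, with $\eta=1/R$ and with the free coefficients of the $Z_\nu$ set to zero. Their norms, and that of $k^\flat$, are at most $2^{\mathrm{poly}(N)}$. This bound does not involve $\Lambda$.

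Multiply $k-k_0$ and these unknowns by $R2^{-\Lambda}$. For a large enough parameter $\Lambda$ this factor is at most $1$, so $k$ remains a kernel, and all the norms in question become at most $1$. Now (8) holds with a small assignment. The only residuals come from the negative values replaced by zero, multiplied by $\eta\le1$. This proves property 1.

For property 3 take $k=k_0$. If $|x_0|\le1$ put $\zeta=x_0$; otherwise put $\zeta'=x_0^{-\Lambda-1}$. Set all other unknowns to zero. $\square$

### Prescribed inner products

LEMMA 3.4. *For every program there are a constant $n\ge2$, a set $\mathcal E$ of two-element subsets of $\{1,\dots,n\}$, and families $F_{ij}(x)$, given for $i=j$ and for $\{i,j\}\in\mathcal E$, with $F_{11}=\sigma(\theta_1)$, $F_{22}=\sigma(\theta_2)$ and the following properties.*

1. *Let $g$ be a vector of polynomials with $|g|^2=\sigma$, and let $v_1,\dots,v_n$ be vectors over $\mathbb R[x^{\pm1}]$ with $v_1=g(\theta_1)$ and $v_2=g(\theta_2)$. If $v_i\cdot v_j=F_{ij}$ whenever $F_{ij}$ is given, then the program has a solution with kernel $g(x)\cdot g(y)$.*
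2. *For every small assignment there are $g,v_1,\dots,v_n$ with $k=g(x)\cdot g(y)$, $v_1=g(\theta_1)$, $v_2=g(\theta_2)$ and $|v_i|^2=F_{ii}$, such that the differences*
$$\Delta_{ij}=v_i\cdot v_j-F_{ij},\qquad\{i,j\}\in\mathcal E,$$
*consist of the residuals and zeros. All $v_i\cdot v_j$ and $g(y)\cdot v_j$ have norm $O(1)$ and exponents bounded in absolute value by a parameter, uniformly in the assignment.*

*Proof.* Put $u_0=k(\theta_1,\theta_2)$. After changing its right side, each equation (5) reads $\sum_{i=0}^rq_iu_i=c$.

Introduce vectors $a_0=v_1$, $b_0=v_2$, and $a_i,b_i$ for $1\le i\le r$, with
$$|a_i|^2=x^{2\alpha_i}+x^{2\beta_i},\qquad|b_i|^2=1\qquad(i\ge1).$$
Prescribe that $a_i,b_i$ are orthogonal to $a_j,b_j$ for $i\ne j$. The products $a_i\cdot b_i$ are left free.

For each equation introduce two more vectors $A,A'$, and prescribe
$$A\cdot a_i=q_i|a_i|^2,\qquad|A|^2=\sum q_i^2|a_i|^2,$$
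$$A'\cdot b_i=|b_i|^2,\qquad|A'|^2=\sum|b_i|^2,\qquad A\cdot A'=c.$$
The first four conditions give $|A-\sum q_ia_i|^2=|A'-\sum b_i|^2=0$. The last one therefore says $\sum q_i\,(a_i\cdot b_i)=c$. By (F1), $u_i=a_i\cdot b_i$ has exponents in $[\alpha_i,\beta_i]$ for $i\ge1$. This proves property 1.

Conversely, if $\|u_i\|\le1$, then $x^{2\alpha_i}+x^{2\beta_i}-u_i^2$ is nonnegative, hence equal to some $|s_i|^2$. Put $a_i=(u_i,s_i)$ and $b_i=(1,0)$. Use a separate group of coordinates for each $i\ge1$ and another for $g$. Define $A$ and $A'$ by the sums above.

Every inner product in property 2 is then a fixed combination, with families as coefficients, of $1$, the $u_i$, $k(\theta_1,y)$ and $k(\theta_2,y)$. Since $\|k\|\le3+4\|k^\flat\|\le7$, the bounds follow. $\square$

### One polynomial in three variables

Add an index $0$, intended for the vector $v_0=g(y)$. Put
$$F_{00}=\sigma(y),\qquad F_{0\nu}=k_0(\theta_\nu,y)\quad(\nu=1,2),\qquad\mathcal E'=\mathcal E\cup\{\{0,1\},\{0,2\}\}.$$
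We use $n+1$ planes and two further surfaces, given by
$$\ell_i=z-iy-i^2\quad(0\le i\le n),\qquad\omega_\nu=y-\theta_\nu\quad(\nu=1,2).$$

Let $e_{ij}=1$ if $\{i,j\}\in\mathcal E$, and $e_{ij}=2$ otherwise. For $\nu=1,2$ let $\Pi_\nu=\prod_{\{\nu,j\}\in\mathcal E}\ell_j$. Choose $\varepsilon_\nu=\pm1$ so that $\varepsilon_\nu\Pi_\nu<0$ at $(y,z)=(1,\nu+\nu^2)$. Define
$$\mu_0=1,\qquad\mu_1=\varepsilon_1\omega_2^2,\qquad\mu_2=\varepsilon_2\omega_1^2,\qquad\mu_i=\omega_1^2\omega_2^2\quad(i\ge3),$$
$$\varphi_i=\mu_i\prod_{j\ne i}\ell_j^{e_{ij}},\qquad h=\omega_1\omega_2\prod_{j=0}^n\ell_j,$$
$$\Omega=(x^{-2D}+x^{2D})(1+y^{2D})(1+z^{2D}).$$
For a positive integer constant $C$ and a positive parameter $D$, consider the family
$$f=\sum_{i=0}^nF_{ii}\varphi_i^2+2\sum_{\{i,j\}\in\mathcal E'}F_{ij}\varphi_i\varphi_j+Ch^2\Omega.\tag{9}$$

LEMMA 3.5. *If $f$ is a sum of $\rho$ squares in $\mathbb R[x^{\pm1},y,z]$, then the program has a solution whose kernel has rank at most $\rho$.*

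*Proof.* Write $f=|s|^2$. We verify the hypotheses of Lemma 3.4(1).

*Each plane carries one vector.* On $\ell_i=0$, with coordinates $x,y$, we have $f=F_{ii}\varphi_i^2$ and
$$\ell_j=(i-j)(y+i+j).\tag{10}$$
So (F3) applies to the restriction of $\varphi_i$. It gives $s=\varphi_iv_i$ on this plane, with $|v_i|^2=F_{ii}$. By (F1), $v_i$ depends only on $x$ when $i\ge1$, and $v_0=g(y)$ with $|g|^2=\sigma$.

*Crossings fix inner products.* Let $\{i,j\}\in\mathcal E$ and $I=\langle\ell_i,\ell_j\rangle$. The vector $s-\varphi_iv_i-\varphi_jv_j$ vanishes on both planes, so it is divisible by $\ell_i\ell_j$. So are $h$ and all $\varphi_l$ with $l\ne i,j$, while $\varphi_i,\varphi_j\in I$. Comparing $|s|^2$ with (9) modulo $I^3$ gives
$$(v_i\cdot v_j-F_{ij})\,\varphi_i\varphi_j\in I^3.$$
Use $x,\ell_i,\ell_j$ as coordinates. On the line $\ell_i=\ell_j=0$ we have $y=-i-j$. By (10), no other $\ell_l$ vanishes there, and neither $\omega_\nu$ vanishes identically there. Thus $\varphi_i\varphi_j/(\ell_i\ell_j)$ has nonzero restriction to this line. Taking the coefficient of $\ell_i\ell_j$ gives $v_i\cdot v_j=F_{ij}$.

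*The two surfaces copy $g$.* Fix a real $x\ne1$ close to $1$ and put $y=\theta_1(x)$. Then $\omega_1=0$, and $\omega_2$ is small and nonzero. The polynomials $h$ and $\varphi_i$, $i\ge2$, vanish, and $F_{00}=F_{11}=F_{01}=\sigma(y)$. As polynomials in $z$,
$$|s|^2=\sigma(y)(\varphi_0+\varphi_1)^2,\qquad\varphi_0+\varphi_1=\left(\ell_1^2\Pi_1+\varepsilon_1\omega_2^2z^2\right)\prod_{j\ge2}\ell_j^{e_{1j}}.$$

We claim that the factor in parentheses has only real roots. At $x=1$ it has a double root at $z=2$ and simple real roots elsewhere. The simple roots stay real for nearby $x$. At the root of $\ell_1$ the factor has sign $\varepsilon_1$. At a small fixed distance on either side of $z=2$ it has the sign of $\Pi_1$, which is $-\varepsilon_1$. So the double root splits into two real roots, which proves the claim.

By (F3) and (F1), applied in the variable $z$, the vector $s$ equals $\varphi_0+\varphi_1$ times a vector independent of $z$. At the root of $\ell_0$ we have $\varphi_1=0\ne\varphi_0$, so this vector is $g(y)$. At the root of $\ell_1$ we have $\varphi_0=0\ne\varphi_1$, so it is $v_1(x)$.

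Hence $v_1=g(\theta_1)$ for infinitely many $x$, and therefore identically. The same argument with $y=\theta_2(x)$, where the double root is $z=6$, gives $v_2=g(\theta_2)$. Since $g$ has length $\rho$, the lemma follows. $\square$

LEMMA 3.6. *If $C$ and $D$ are large enough, then for every $N$ and every small assignment,*
$$f+2\sum_{\{i,j\}\in\mathcal E}\Delta_{ij}\varphi_i\varphi_j\tag{11}$$
*is SOS, where the $\Delta_{ij}$ are those of Lemma 3.4(2).*

*Proof.* Take the vectors of Lemma 3.4(2), and let $v_0=g(y)$. Then (11) equals $\left|\sum\varphi_iv_i\right|^2+Ch^2\Omega-H$, where
$$H=2\sum_{\substack{i<j\\\{i,j\}\notin\mathcal E'}}(v_i\cdot v_j)\varphi_i\varphi_j+2\sum_{\nu=1,2}k^\flat(\theta_\nu,y)\,\omega_\nu^2\varphi_0\varphi_\nu.$$

If $i\ne j$ and $\{i,j\}\notin\mathcal E$, then $\varphi_i\varphi_j$ contains every $\ell_l$ at least twice. If moreover $\{i,j\}\notin\mathcal E'$, it contains $\omega_1^2\omega_2^2$. The products $\omega_\nu^2\varphi_0\varphi_\nu$ also contain $\omega_1^2\omega_2^2$. In each case the quotient by $h^2$ is, up to sign, a product of a constant number of factors $\ell_l$ and $\omega_\nu$.

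Thus $H=h^2\tau$. By Lemma 3.4(2) and $\|k^\flat\|\le1$, we can choose $C$ and $D$ so that always $\|\tau\|\le C$ and all exponents of $\tau$ have absolute value at most $D$.

Let $\mu$ be a monomial in $\mathbb R[x^{\pm1},y,z]$ with such exponents. Each factor of $\Omega$ exceeds the corresponding factor of $\mu^2$ by a sum of squares, by (F2). Hence $\Omega-\mu^2$ is SOS, and so is
$$\Omega\pm\mu=\tfrac12(1\pm\mu)^2+\tfrac12(\Omega-1)+\tfrac12(\Omega-\mu^2).$$
Taking a nonnegative combination shows that $C\Omega-\tau$ is SOS. $\square$

THEOREM 3.7. *For a set $S$ of positive integers, the following conditions are equivalent:*

1. *$S$ is SDP-reducible;*
2. *$S$ is the SOS set of a family of polynomials in some fixed number of variables;*
3. *$S$ is the SOS set of a family $f_N\in\mathbb Z[x,y,z]$ with $f_N\ge0$ on $\mathbb R^3$ for every $N$.*

*The family in condition 3 can be computed from a machine performing the reduction and a polynomial bound on its running time.*

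*Proof.* Condition 3 implies condition 2. A family has degree polynomial in $N$, so its Gram matrix equations can be written in time polynomial in $N$. Thus condition 2 implies condition 1.

Assume condition 1. Apply Lemmas 2.2, 3.3 and 3.4, and form (9) with $C,D$ as in Lemma 3.6.

- If $N\in S$, there is a small solution by Lemma 3.3(1). All $\Delta_{ij}$ vanish, so $f$ is SOS.
- If $f$ is SOS, then Lemmas 3.5 and 3.3(2) show that (2) is feasible, so $N\in S$.
- For any $N$ and any $x_0\ne0$, take the assignment of Lemma 3.3(3). The sum of squares (11) agrees with $f$ on the plane $x=x_0$. Hence $f\ge0$ there.

Let $f_N=x^{2E}f$, with a parameter $E$ large enough to clear denominators. By (F1) and continuity, this family satisfies condition 3. Every step of the construction is effective. $\square$

## 4. EXAMPLES AND CONSEQUENCES

All the families constructed in this section consist of nonnegative polynomials in three variables. Sparse polynomials are encoded as lists of coefficients and exponents in binary, so $f_N$ has size $O(\log N)$.

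EXAMPLE 4.1. *There is a family such that $f_N$ is SOS if and only if $N$ is prime.*

Trial division takes time polynomial in $N$, so Theorem 3.7 applies. By Proposition 2.4, nothing similar is possible for nonnegativity in any number of variables.

EXAMPLE 4.2. *There is a family for which deciding whether $f_N$ is SOS, given $N$ in binary, is EXPTIME-complete.*

By padding, some EXPTIME-complete language can be decided in time $2^{O(L)}$ on words of length $L$. Let $S$ consist of the integers with binary expansion $1w$, where $w$ is in this language. Then $S$ is decidable in time polynomial in $N$.

Consequently there is a constant $t$ such that recognizing sums of squares among trivariate polynomials with at most $t$ terms is EXPTIME-hard. By the time hierarchy theorem, it cannot be done in polynomial time.

EXAMPLE 4.3. *There is one family with the following property. From any sparse integer polynomial $p$, in any number of variables, one can compute in polynomial time an $N$ such that $p$ is SOS if and only if $f_N$ is SOS.*

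Let $N$ have binary expansion $1w$, where $w$ encodes $p$. The Gram matrix of $p$ has order at most $\prod_i(1+\deg_{X_i}p)\le2^{|w|}\le N$. So the integers encoding sums of squares form an SDP-reducible set.

EXAMPLE 4.4. *It is undecidable whether all members of a given family are SOS. It is also undecidable whether at least one is.*

Given a Turing machine, apply the effective form of Theorem 3.7 to the set of $N$ such that it has not halted after $N$ steps, and to the complement of this set.

EXAMPLE 4.5. *There is a family such that every $f_N$ is SOS, but $f_N$ is not a sum of $N$ squares.*

Take $m=N+1$ and let (2) say that $Y$ is the identity matrix. By Lemma 3.3(2), the kernel of every solution has rank at least $N+1$. Lemma 3.5 gives the claim.

It is known that no fixed number of squares suffices for all sums of squares in $\mathbb R[x,y]$ [3]. This example shows that, in three variables, bounding the number of terms does not restore such a bound.

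## 5. UNATTAINABLE INFIMUM VALUE

The hardness above concerns exact membership in the SOS cone. Attaching our families to the polynomial of [7, Example 5.1] turns it into an infinite gap in the value of (1).

THEOREM 5.1. *Let $S$ be SDP-reducible, let $f_N$ be as in Theorem 3.7(3), and put*
$$p_N=(1-xy)^2+y^2+w^2f_N(x,y,z).$$
*Then $p_N^*=0$, and this infimum is not attained. Moreover, $p_N^{\rm sos}=0$ if $N\in S$, and $p_N^{\rm sos}=-\infty$ if $N\notin S$.*

*Proof.* We have $p_N\ge(1-xy)^2+y^2>0$. Along $w=0$, $y=1/x$, the value tends to $0$ as $x\to\infty$. If $N\in S$, then $p_N$ is SOS.

Conversely, suppose $p_N-a=|s|^2$ for some real $a$. By (F1), $s=s_0+ws_1$ with $s_0,s_1$ independent of $w$. Then $f_N=|s_1|^2$, so $N\in S$. $\square$

With $S$ as in Example 4.2, it is EXPTIME-hard even to decide whether the bound (1) is finite, for four variables and a fixed number of terms.

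The computations in [7, Section 5] bound the trace of the moment matrix by a number $M_2$, which is increased when the answer is unsatisfactory. We can show how large $M_2$ may have to be. For an order $d$ with $2d\ge\deg p_N$, let $r_N(M_2)$ be the infimum of $L(p_N)$ over linear functionals $L$ on polynomials of degree at most $2d$, subject to $L(1)=1$ and to the moment matrix being positive semidefinite with trace at most $M_2$.

THEOREM 5.2. *There are a family $p_N$ as in Theorem 5.1 and a constant $C_1$ such that $p_N^{\rm sos}=-\infty$ for every $N$, whereas at every such order*
$$r_N(M_2)\ge-C_1M_2\,2^{-2^N}.$$

*Proof.* Let (2) encode the conditions (3) with $p=N$, together with $\xi_N+\xi_N=\xi_N$. This system is infeasible for every $N$. The polynomials $f_N$ built from it are therefore nonnegative and not SOS, so $p_N^{\rm sos}=-\infty$.

The choice $\xi_i=2^{-2^i}$ violates only the last equation, by $2^{-2^N}$. By Lemmas 3.3(1) and 3.6, $p_N+\delta_N$ is SOS, where
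$$\delta_N=2w^2x^{2E}\sum\Delta_{ij}\varphi_i\varphi_j,\qquad\|\delta_N\|\le C_12^{-2^N}.$$
Taking $D$ and then $E$ large enough ensures that $\delta_N$ is a polynomial of degree at most $\deg p_N$.

Every entry of a positive semidefinite matrix is bounded in absolute value by its trace. Hence every admissible $L$ satisfies $L(p_N)\ge-L(\delta_N)\ge-M_2\|\delta_N\|$. $\square$

The input $p_N$ has $O(\log N)$ bits. Thus $M_2$ must be triply exponential in the input size before the trace-bounded value can reach even $-1$.

## 6. CONCLUSIONS

We have characterized the SOS sets of families of fewnomials and shown that three variables realize all of them. Sparsity can be very effective on particular examples, as in [7]. However, no method can determine the bound $f^{\rm sos}$, or even its finiteness, in time polynomial in the sparse input. This holds already for four variables and a fixed number of terms.

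These statements concern the relaxation (1). We make no corresponding claim for relaxations with added gradient or polar constraints. The number of terms in our families is large, and we have not tried to minimize it. In one variable, (F2) and Proposition 2.4 show that every SOS set is eventually periodic. The case of two variables remains open.
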